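# YEAST Is Minimax: The Smallest Loss a Sequential Test Can Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** The YEAST test stops an A/B experiment when the cumulative difference between control and treatment crosses a constant boundary. This difference also measures what the treatment has cost so far. We ask whether any test of the same level can guarantee a smaller expected cost. If the size of the harm may depend on the past, none can. For count metrics this holds exactly at every horizon, with an explicit least favourable alternative. For revenue with returning customers it holds asymptotically, even against vanishingly small effects. In the Brownian model with harm fixed in advance, YEAST is the only minimax boundary test at conventional levels. Tests that use the shape of the trajectory can then do better. As the level tends to zero, the largest possible saving tends to $1/\sqrt\pi$ terminal standard deviations for time-varying harm and to $\sqrt{2/\pi}$ for constant harm.

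## 1 Introduction

An experiment with a harmful treatment loses money until it is stopped. The YEAST test of Kurennoy, Dodin, Gurbanov and Peleteiro Ramallo [1] tracks the control-minus-treatment total $S_n$ over $N$ events. It raises an alarm when $S_n$ exceeds $z_{1-\alpha/2}\sigma_N$, where $\sigma_N^2$ is the null variance of $S_N$. Its authors prove asymptotic Type-I error control and consistency, and they compare power by simulation.

Because $S_n$ is the observed shortfall of the treatment arm, YEAST is also a stop-loss rule. **Can another level-$\alpha$ test guarantee a smaller expected loss?** One might expect so. YEAST spends almost none of its error budget early, it ignores the shape of the trajectory, and it loses the full boundary amount even during a total outage. The answer turns out to depend on whether the harm can respond to the data.

The **main contributions** are:

- An exact solution for count metrics. YEAST is minimax among all sequential tests, and a single explicit alternative certifies this (Theorem 1).
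- Asymptotic minimaxity for real-valued metrics with returning customers, including the repeat-purchase model of [1] (Theorem 2).
- Sharp results for harm fixed in advance. YEAST is uniquely optimal among boundary tests (Theorem 3). Among all tests, we find the minimax loss up to an additive $o(1)$ as $\alpha\to0$, and a test attaining it (Theorem 4).

Section 2 discusses earlier work. Section 3 sets up the problem and states the results, and Section 4 compares tests. Sections 5 and 6 give limitations and conclusions. Proofs are in Appendix A.

## 2 Related Work

### 2.1 Martingale Methods and E-Processes

Howard et al. [2] show that exact sub-Gaussian mixture boundaries cannot be tightened everywhere. That property does not select one boundary over another. Recent finite-horizon work designs e-processes for a specified alternative and a reward based on the rejection time [3, 4]. Our criterion is the amount lost, and the alternative is an unknown, time-varying effect.

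### 2.2 Group Sequential Methods

In the Brownian model, YEAST is the continuous O'Brien–Fleming test [5]. For counts it is essentially Miller's rule [6]. Mathis and Waudby-Smith [7] establish uniform validity for a family of finite-horizon boundaries that includes this shape. Optimal group sequential designs are usually computed numerically to minimise expected sample size [8], and they generally have other shapes. We know of no earlier published result showing that the constant boundary minimises worst-case loss among level-$\alpha$ tests.

### 2.3 Minimax Stopping and Timid Play

Constant thresholds solve Adusumilli's minimax-regret problem [9], which has a sampling cost in place of a Type-I error constraint. Fauß and Poor [10] minimise worst-case expected sample size. Ramtin, Nain and Towsley [11] study detection delay when an adversary chooses the post-change law, under a run-length constraint.

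Two older ideas underlie Theorems 1 and 2. The first is that minimal stakes are the best way to survive a fixed number of fair bets [12, 13]. The second is to track an opponent's continuation value, as in dynamic contracting [14].

## 3 The Minimax Property of YEAST

### 3.1 Problem Setup and Notation

Event $i\le N$ has value $Y_i\ge0$ and is generated by customer $U_i$. Customers are numbered in order of first appearance. Customer $k$ has sign $A_k=1$ in control and $A_k=-1$ in treatment. Put

$$S_n=\sum_{i\le n}A_{U_i}Y_i,\qquad M_n=\max_{0\le j\le n}S_j .$$

Let $\mathcal H$ be the $\sigma$-field of the event stream $(Y_i,U_i)_{i\le N}$. Under the strong null $P_0$ of [1], the signs are fair, mutually independent, and independent of $\mathcal H$.

A *test* is a stopping time $\tau\in\{0,\dots,N\}$ for the observations $(Y_i,U_i,A_{U_i})$. It may also use an independent random seed. It raises an alarm if $\tau<N$, and its level is $\alpha(\tau)=P_0(\tau<N)$. A rejection after the last event saves nothing, so we do not charge for it. This convention only strengthens the lower bounds.

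We write $\phi$, $\Phi$ and $z_p$ for the standard normal density, distribution function and $p$-quantile. We set $\Psi=2\Phi-1$, and $Z,Z'$ denote independent standard normal variables.

### 3.2 Assumptions and the Alternative Hypothesis

For $0<\kappa\le1$, let $\mathcal Q_\kappa$ contain the laws $Q$ under which the stream keeps its null distribution and

$$\theta_k:=E_Q[A_k\mid\mathcal H,A_1,\dots,A_{k-1}]\in[0,\kappa].$$

Thus each new customer is at least as likely to come from control as from treatment. The effect may vary with the past, as it can when a model is retrained during the experiment. The *worst-case loss* is

$$\mathcal L_\kappa(\tau)=\sup_{Q\in\mathcal Q_\kappa}E_Q S_\tau .$$

The restriction $\theta_k\ge0$ is what makes the problem nontrivial. If every $\theta_k\in[-1,1]$ were allowed, an alternative could prescribe the entire trajectory.

In the *count model*, $Y_i=1$ and $U_i=i$. Suppose that, between events $k-1$ and $k$, the treatment suppresses each treated conversion with probability $p_k$. Then $\theta_k=p_k/(2-p_k)$, which is also the expected number of conversions suppressed in that interval. So $E_QS_\tau$ is the expected number of conversions lost before stopping.

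For general streams, let $T_k$ be customer $k$'s total spending through event $N$. Let $w_{kn}$ be the part spent after event $n$, and let $K(n)$ be the number of customers seen by event $n$.

**Assumption 1 (Returning Customers).** *There are constants $C,v>0$ such that, as $N\to\infty$:*

*(a) $T_k\le C$ for every $k$;*

*(b) $q_N:=\sum_kT_k^2$ satisfies $q_N/N\to_p v$;*

*(c) $\beta_N:=\max_n\sum_{k\le K(n)}w_{kn}$ satisfies $E\beta_N=o(N/\log N)$.*

Bounded convergence gives $\sigma_N^2=Eq_N\sim vN$. Example 1 of [1] satisfies this assumption with $\beta_N$ bounded.

To study harm fixed in advance, we use the *Brownian model*

$$S_t=W_t+\int_0^t\mu(s)\,ds,\qquad 0\le t\le1 .$$

Here $W$ is standard Brownian motion, $\mu\ge0$ is deterministic and square-integrable, and the null is $\mu=0$. A test is a possibly randomised stopping time $\tau\le1$, with level $P_0(\tau<1)$. By optional stopping, its loss is

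$$E_\mu S_\tau=\int_0^1\mu(t)P_\mu(\tau>t)\,dt. \tag{1}$$

Let $\mathcal L_{\rm det}(\tau)$ be the supremum of (1) over all such $\mu$, and $\mathcal L_{\rm const}(\tau)$ the supremum over constant $\mu$. For YEAST, both equal $z_{1-\alpha/2}$.

### 3.3 Informal Derivation

Fix a nonrandomised test in the count model. At a history where it continues, let $D$ be the largest expected further loss. Let $D^+$ and $D^-$ be the corresponding values after an upward and a downward step. The choices $\theta=0$ and $\theta=1$ give

$$D\ge\tfrac12(D^++D^-),\qquad D\ge1+D^+ .$$

Under the null, $D$ is therefore the fortune of a gambler who has no advantage and must risk at least one unit in each round. Since $D\ge0$, the test must raise an alarm when the gambler cannot cover the stake. Few false alarms thus require long survival, which favours the minimal stake. That choice gives $D=b-S_n$, which is YEAST with boundary $b$.

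### 3.4 A Split Version of YEAST

The following test, in the Brownian model, exploits the shape of the trajectory. Let $z=z_{1-\alpha}>1$ and set

$$\eta=z^{-3/4},\qquad k=\lceil\sqrt z\,\rceil,\qquad \Delta=\eta/k .$$

1. Split $[0,1]$ into one long window and $k$ short final windows. The endpoints are $t_{-1}=0$ and $t_j=1-\eta+j\Delta$ for $0\le j\le k$.
2. Track the vector $\xi(t)$ with coordinates $\xi_j(t)=(S_{t\wedge t_j}-S_{t\wedge t_{j-1}})/\sqrt{t_j-t_{j-1}}$.
3. Stop when $\sum_j(\xi_j(t))_+^2\ge r^2$, where $P(\chi^2_{k+1}>r^2)=\alpha/2$ and $r>0$.

### 3.5 Formal Statements

In the count model, YEAST with integer boundary $b$ is $\tau_b=\min\{n:S_n\ge b\}\wedge N$. Its level is $\alpha_b=P_0(M_{N-1}\ge b)$, and $\mathcal L_1(\tau_b)=b$.

**Theorem 1 (Exact Minimaxity).** *In the count model, let $1\le b\le N-1$ and*

$$Q_b=P_0\big(\,\cdot\mid S_N>\max(b,M_{N-1})\big).$$

*Then $Q_b\in\mathcal Q_1$, and every test satisfies*

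$$E_{Q_b}S_\tau\ \ge\ b+\frac{\alpha_b-\alpha(\tau)}{\alpha_b-\alpha_{b+1}}. \tag{2}$$

*Hence $\tau_b$ minimises $\mathcal L_1$ among tests of level at most $\alpha_b$. It is almost surely the only minimiser if $N-b$ is even. At levels between $\alpha_{b+1}$ and $\alpha_b$, a random choice between $\tau_b$ and $\tau_{b+1}$ is minimax.*

The least favourable alternative is the null conditioned on the last event setting a record above the boundary. It does not depend on the test. Even an analyst who is told this alternative cannot improve on YEAST.

**Theorem 2 (Real-Valued Metrics and Returning Customers).** *Suppose Assumption 1 holds. Fix $\alpha\in(0,1)$, and let $\kappa_N\le1$ satisfy $\kappa_N\sqrt N\to\infty$.*

*(a) YEAST with boundary $z_{1-\alpha/2}\sigma_N$ has level at most $\alpha+o(1)$ and $\mathcal L_1\le z_{1-\alpha/2}\sigma_N+C$.*

*(b) Every sequence of tests with level at most $\alpha+o(1)$ satisfies*

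$$\mathcal L_{\kappa_N}(\tau)\ge(z_{1-\alpha/2}-o(1))\,\sigma_N .$$

The lower bound needs only effects just above the $N^{-1/2}$ detection scale. The upper bound holds path by path. Adding further alternatives with bounded event values, such as reduced order values, therefore leaves the asymptotic minimax loss unchanged.

We now turn to the Brownian model. For a continuous $g:[0,1]\to(0,\infty)$, define the *boundary test* $\tau_g=\inf\{t:S_t\ge g(t)\}\wedge1$.

**Theorem 3 (Boundary Tests).** *Let $0<\alpha\le0.3$. If $\tau_g$ has level at most $\alpha$, then*

$$\mathcal L_{\rm det}(\tau_g)\ge\max\{z_{1-\alpha/2},\ (1-\alpha)\max g\}.$$

*The value $z_{1-\alpha/2}$ is attained only by $g\equiv z_{1-\alpha/2}$.*

**Theorem 4 (Harm Fixed in Advance).**

*(a) For $0<\alpha<1/2$, every test of level at most $\alpha$ satisfies*

$$\mathcal L_{\rm det}(\tau)\ge z_{1-\alpha}-\frac1{\sqrt\pi},\qquad \mathcal L_{\rm const}(\tau)\ge z_{1-\alpha}-\sqrt{\frac2\pi}.$$

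*(b) Split YEAST has level at most $\alpha$. It attains both bounds simultaneously, up to an additive $o(1)$ as $\alpha\to0$.*

## 4 Comparison with Other Tests

Since $z_{1-\alpha/2}-z_{1-\alpha}\to0$, the results can be summarised as follows. Losses are in terminal standard deviations. The first row is the limit as $N\to\infty$, and the $o(1)$ terms refer to $\alpha\to0$.

| Harm | Competing tests | Minimax loss | Attained by |
|---|---|---|---|
| History-dependent | All | $z_{1-\alpha/2}$ | YEAST |
| Deterministic | Boundary tests | $z_{1-\alpha/2}$ | YEAST only |
| Deterministic | All | $z_{1-\alpha/2}-1/\sqrt\pi+o(1)$ | Split YEAST |
| Constant | All | $z_{1-\alpha/2}-\sqrt{2/\pi}+o(1)$ | Split YEAST |

Theorem 3 also limits what tuning can achieve for mixture tests. Suppose a test stops when $\int e^{\lambda S_t-\lambda^2t/2}\,\Pi(d\lambda)\ge1/\alpha$, where $\Pi$ is a probability law on $(0,\infty)$ with all exponential moments. At $t=1$ the integrand is at most $e^{S_1^2/2}$, so the boundary satisfies $g(1)\ge\sqrt{2\log(1/\alpha)}$. At $\alpha=0.05$, every such test has worst-case loss above $2.32$, compared with $1.96$ for YEAST.

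This is compatible with the simulations in [1], where mixture tests stop sooner under large constant effects. The bound above comes from an outage late in the experiment.

## 5 Limitations

The criterion is a one-sided, worst-case loss incurred during the experiment. It excludes the cost of launching an undetected harmful treatment. An analyst with a reliable prior on the effect may prefer another test.

Assumption 1(c) excludes populations in which already-seen customers account for a fixed fraction of all spending still to come at a typical monitoring time.

Theorems 3 and 4 concern the Brownian model. The error terms in the proof of Theorem 4(b) decay slowly, so we do not claim that split YEAST is better at the 5% level. The exact minimax loss over all tests against deterministic harm at fixed $\alpha$ remains open.

## 6 Conclusion

When harm may depend on the past, the constant boundary of YEAST gives the smallest expected loss that a test of its level can guarantee. When harm is fixed in advance, no other boundary matches it. At small levels, more elaborate tests can save about $0.56$ terminal standard deviations, or $0.80$ if the effect is constant, and no more.

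## Appendix A: Proofs and Auxiliary Statements

We use Lévy's inequality in the following form. Let $X$ start at zero and have independent symmetric increments, in discrete time or with continuous paths. Then $P(\sup_{t\le T}\|X_t\|\ge x)\le2P(\|X_T\|\ge x)$ for $x>0$. For real $X$, the same holds without the norms.

### A.1 Proof of Theorem 1

For integers $m,d\ge0$, put

$$h_m(d)=P_0(M_m=d),\qquad u_m(d)=P_0(M_m<d),\qquad \psi_m(d)=u_m(d)-d\,h_m(d).$$

The reflection principle gives $h_m(d)=P_0(S_m\in\{d,d+1\})$, which is nonincreasing in $d$. Hence

$$\psi_m(d)=\sum_{j=0}^{d-1}\big(h_m(j)-h_m(d)\big)\ge0,\qquad \psi_0(d)=\mathbf 1\{d\ge1\}.$$

For $m\ge1$ we have

$$\begin{aligned}
h_m(d)&=\tfrac12\big[h_{m-1}((d-1)_+)+h_{m-1}(d+1)\big],\\
u_m(d)&=\tfrac12\big[u_{m-1}((d-1)_+)+u_{m-1}(d+1)\big]-\tfrac12h_{m-1}(0)\mathbf 1\{d=0\}.
\end{aligned}\tag{3}$$

For $d\ge1$, these follow by conditioning on the first step. For $d=0$, the first follows from the reflection formula and symmetry, and the second from $u_{m-1}(1)=h_{m-1}(0)$.

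Let $c_n=\max(b,M_n)$ and $d_n=c_n-S_n$. An upward step sends $(c,d)$ to $(c+\mathbf 1\{d=0\},(d-1)_+)$. A downward step sends it to $(c,d+1)$. By (3), both

$$\Lambda_n=h_{N-1-n}(d_n)\quad\text{and}\quad \Gamma_n=u_{N-1-n}(d_n)-c_n\Lambda_n$$

are $P_0$-martingales for $0\le n\le N-1$. Their initial values are $\Lambda_0=\alpha_b-\alpha_{b+1}>0$ and $\Gamma_0=1-\alpha_b-b\Lambda_0$.

The event defining $Q_b$ is $\{d_{N-1}=0,\ A_N=1\}$, and $\Lambda_{N-1}=\mathbf 1\{d_{N-1}=0\}$. So $Q_b$ has density $\Lambda_n/\Lambda_0$ on the first $n\le N-1$ observations. Since each $h_m$ is nonincreasing, an upward step always has conditional probability at least $1/2$. The last step is certainly upward. Thus $Q_b\in\mathcal Q_1$.

Let $\rho=\tau\wedge(N-1)$. Under $Q_b$ we have $S_\tau=S_\rho+\mathbf 1\{\tau=N\}$, and the event $\{\tau=N\}$ is known at time $N-1$. Therefore

$$\Lambda_0E_{Q_b}S_\tau=E_0[\Lambda_\rho S_\rho]+P_0(\tau=N,\ d_{N-1}=0).$$

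Substitute $\Lambda_nS_n=\psi_{N-1-n}(d_n)-\Gamma_n$. Using $E_0\Gamma_\rho=\Gamma_0$ and the formula for $\psi_0$, we obtain

$$\Lambda_0\big(E_{Q_b}S_\tau-b\big)=\alpha_b-\alpha(\tau)+E_0\big[\psi_{N-1-\tau}(d_\tau);\ \tau<N\big]. \tag{4}$$

The last term is nonnegative, which proves (2). Choosing $\tau_{b+1}$ with probability $p$ and $\tau_b$ otherwise gives level $\alpha_b-p\Lambda_0$ and loss at most $b+p$. This matches (2).

For uniqueness, let $N-b$ be even. We have $\psi_m(d)>0$ if $d\ge2$, and also if $d=1$ and $m$ is even. If $S_n=b-1$, then $N-1-n$ is even. So $\psi_{N-1-n}(d_n)>0$ whenever $S_n<b$ and $M_n\le b$.

By (4), a minimiser has level exactly $\alpha_b$ and never raises an alarm in such a state. Consequently $\tau\ge\tau_b$, and $\{\tau<N\}=\{\tau_b<N\}$ almost surely. If $\tau>\tau_b$ had positive probability, then with positive probability all steps after $\tau_b$ would also be downward. No alarm could follow, which is a contradiction. ∎

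### A.2 A Survival Bound

**Lemma 1.** *Let $y_1,\dots,y_K\in[0,C]$ be deterministic, and put $q=\sum y_k^2$ and $\tilde S_k=\sum_{j\le k}A_jy_j$. Let $\nu\le K$ be a possibly randomised stopping time for the signs, and let $L=\sup_{Q\in\mathcal Q_\kappa}E_Q\tilde S_\nu$. Then, for $\delta\ge C$ and $c\ge0$,*

$$P_0(\nu=K)\le\Psi\Big(\frac{L+c}{\sqrt{q+\delta^2}}\Big)+1-\Psi\Big(\frac c\delta\Big)+\frac{3C}{\kappa\delta}.$$

*Proof.* Let $\pi_k$ be the probability, over the seed, that $\nu\ge k$. It depends only on $A_1,\dots,A_{k-1}$, it is nonincreasing in $k$, and $\pi_0=1$. We have $E_Q\tilde S_\nu=E_Q\sum_k\pi_ky_k\theta_k$. Backward induction therefore gives $L=D_0$, where $D_K=0$ and

$$D_{k-1}=\max_{\theta\in\{0,\kappa\}}\Big\{\theta\pi_ky_k+\frac{1+\theta}2D_k^++\frac{1-\theta}2D_k^-\Big\}\ge0. \tag{5}$$

Here $D_k^\pm$ are the values of $D_k$ when $A_k=\pm1$. The endpoints suffice because the expression is affine in $\theta$.

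Put $v_k=\delta^2+\sum_{j>k}y_j^2$ and $F_k(d)=\Psi((d+c)/\sqrt{v_k})$. On $[0,\infty)$, the function $F_k$ is nonnegative, increasing and concave. Hence $\pi F_k(D/\pi)$, taken to be zero at $\pi=0$, is nondecreasing in $\pi$. Let $R_k=\pi_kF_k(D_k/\pi_k)$. We claim that

$$E_0[R_k\mid A_1,\dots,A_{k-1}]\le R_{k-1}+\frac{0.52\,y_k^3}{\kappa v_k^{3/2}}. \tag{6}$$

This is trivial if $\pi_k=0$. Otherwise write $y=y_k$, $v=v_k$ and $D_k^\pm/\pi_k=\bar d\mp s$, so that $|s|\le\bar d$. By (5), $d:=D_{k-1}/\pi_k=\bar d+\kappa(y-s)_+$. For $0\le t\le y$, define

$$f(t)=\tfrac12\big[F_k(d-\kappa(y-t)+t)+F_k(d-\kappa(y-t)-t)\big].$$

The left side of (6), divided by $\pi_k$, equals $f(s)$ if $0\le s\le y$. By concavity and monotonicity, it is at most $f(0)$ if $s<0$ and at most $f(y)$ if $s>y$. So it is always at most $\max f$.

Put $x=(d+c-\kappa(y-t))/\sqrt v$ and $a=t/\sqrt v\le1$. Then

$$f'(t)=\frac{\phi(x+a)+\phi(x-a)}{\sqrt v}\,\big(\kappa-\tanh(ax)\big)\ge-\frac{t^2}{2\kappa v^{3/2}}.$$

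The inequality uses $\kappa-\tanh w\ge-w^2/(4\kappa)$ and $x^2\phi(x\pm a)\le\sup_{w\ge0}(w+1)^2\phi(w)=4\phi(1)<1$. It follows that $\max f\le f(y)+y^3/(6\kappa v^{3/2})$.

Next, $F_{k-1}(d)=EF_k(d+yZ)$, and a fair sign has the same first two moments as $Z$. Taylor's formula gives

$$f(y)-F_{k-1}(d)\le\frac{y^3}6\,(1+E|Z|^3)\,\frac{2\phi(0)}{v^{3/2}}\le\frac{0.35\,y^3}{v^{3/2}} .$$

Since $\pi_kF_{k-1}(d)\le R_{k-1}$, this proves (6).

Finally, $v_{k-1}\le2v_k$, so

$$\sum_k\frac{y_k^2}{v_k^{3/2}}\le2^{3/2}\int_{\delta^2}^\infty v^{-3/2}dv=\frac{2^{5/2}}\delta .$$

Summing (6) yields $E_0R_K\le F_0(L)+3C/(\kappa\delta)$. The lemma follows because $E_0R_K=P_0(\nu=K)\Psi(c/\delta)$. ∎

### A.3 Proof of Theorem 2

The classes $\mathcal Q_\kappa$ increase with $\kappa$. We may therefore assume that $\omega:=\kappa_N\sqrt N\le\log N$.

Put $\tilde S_k=\sum_{j\le k}A_jT_j$. Then

$$S_n=\tilde S_{K(n)}-B_n,\qquad B_n=\sum_{k\le K(n)}A_kw_{kn}.$$

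Fix $Q\in\mathcal Q_{\kappa_N}$ and condition on $\mathcal H$. The drift of $B_n$ lies in $[0,\kappa_N\beta_N]$. By Hoeffding's lemma, its martingale part $\sum_{k\le K(n)}(A_k-\theta_k)w_{kn}$ is sub-Gaussian with variance parameter at most $C\beta_N$. The usual bound for a maximum of sub-Gaussian variables and Jensen's inequality give, uniformly in $Q$,

$$E_Q\max_n|B_n|\le\kappa_NE\beta_N+\sqrt{2C\,E\beta_N\log(2N+2)}=o(\sqrt N). \tag{7}$$

**(a)** Write $z=z_{1-\alpha/2}$ and fix $0<\varepsilon<z$. Apply (7) to $P_0$, and Lévy's inequality to $\tilde S$ given $\mathcal H$. The level is then at most $2P_0(S_N\ge(z-\varepsilon)\sigma_N)+o(1)$. By Assumption 1(a)–(b) and the conditional Lindeberg theorem, this tends to $2(1-\Phi(z-\varepsilon))$. Let $\varepsilon\downarrow0$. The loss bound holds because $S_\tau\le z\sigma_N+C$ on every path.

**(b)** Given $\mathcal H$, the variable $\nu=K(\tau)$ is a randomised stopping time for the signs. Indeed, $\nu\le k$ means that the test stops before customer $k+1$ appears. Also, $\tau=N$ implies $\nu=K(N)$.

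Apply Lemma 1 conditionally, with $y_k=T_k$, $\delta=\sqrt N\omega^{-1/2}$ and $c=\sqrt N\omega^{-1/4}$. Its error terms are deterministic and tend to zero. The value $L\ge0$ and the maximisers in (5), with ties resolved in favour of $0$, are measurable in the stream. They define a law $Q\in\mathcal Q_{\kappa_N}$ with $E_Q\tilde S_\nu=EL$.

For fixed $\varepsilon\in(0,1)$, we have $q_N\ge(1-\varepsilon)^2\sigma_N^2$ with probability tending to one. Taking expectations and using the concavity of $\Psi$ on $[0,\infty)$,

$$1-\alpha\le\Psi\Big(\frac{EL+c}{(1-\varepsilon)\sigma_N}\Big)+o(1).$$

Since $c=o(\sigma_N)$ and $\varepsilon$ is arbitrary, $EL\ge(z-o(1))\sigma_N$. By (7), $E_QS_\tau\ge EL-o(\sigma_N)$. ∎

### A.4 Proof of Theorem 3

Write $\tau=\tau_g$ and $z=z_{1-\alpha/2}$. Fix $t<1$ and consider the outage $\mu=\varepsilon^{-2}\mathbf 1_{[t,t+\varepsilon]}$. Up to time $t$, the process has its null law. As $\varepsilon\downarrow0$, we have $P_\mu(\tau>t+\varepsilon)\to0$. Moreover, $S_\tau=g(\tau)$ at an alarm, and $S_\tau\ge-|W_1|$ always. Hence

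$$\mathcal L_{\rm det}(\tau)\ge E_0\,g(\tau\wedge t)\ge(1-\alpha)g(t). \tag{8}$$

It remains to show that $\mathcal L_{\rm det}(\tau)\le z$ forces $g\equiv z$. Put $\gamma=E_0[(z-g(\tau))_+;\ \tau<1]$. The first inequality in (8) gives $(g(t)-z)P_0(\tau>t)\le\gamma$. Thus

$$g\le z':=z+\gamma/(1-\alpha).$$

Decompose the event $\{\max_{t\le1}S_t<z'\}$ at time $\tau$. The strong Markov property and the reflection principle give

$$\Psi(z')=P_0(\tau=1)+E_0\Big[\Psi\Big(\frac{z'-g(\tau)}{\sqrt{1-\tau}}\Big);\ \tau<1\Big].$$

Since $\Psi$ is concave on $[0,\infty)$ and $\Psi(z)=1-\alpha$, the integrand is at least $(1-\alpha)(z-g(\tau))_+/z$. Bounding $\Psi(z')$ by the tangent at $z$, we get

$$\frac{2\phi(z)}{1-\alpha}\,\gamma\ge\frac{1-\alpha}z\,\gamma .$$

But $2z\phi(z)\le2\phi(1)<0.49\le(1-\alpha)^2$. So $\gamma=0$ and $g\le z$. If $g<z$ somewhere, Brownian motion has positive probability of crossing $g$ before time 1 without ever reaching $z$. The level would then exceed $\alpha$. ∎

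### A.5 Proof of Theorem 4

Throughout, $z=z_{1-\alpha}$.

**(a)** Put $I(t)=\int_0^t\mu^2$ and $G(x)=\Phi(z-\sqrt x)=P((z+Z)_+^2>x)$. For $t<1$, the event $\{\tau\le t\}$ has null probability at most $\alpha$. The Neyman–Pearson lemma gives $P_\mu(\tau>t)\ge G(I(t))$.

Fix $R>0$ and let $c=(\int_0^RG^2)^{1/2}$. Define $I(t)$ by $\int_0^{I(t)}G^2=c^2t$. This corresponds to the bounded drift $\mu=c/G(I)$, for which (1) is at least $c$. Letting $R\to\infty$,

$$\mathcal L_{\rm det}(\tau)\ge\Big(\int_0^\infty G^2\Big)^{1/2}=\big(E(z+\min(Z,Z'))_+^2\big)^{1/2}\ge z-\frac1{\sqrt\pi}.$$

For the constant drift $\mu=z$, the loss is at least

$$z\int_0^1G(z^2t)\,dt=z^{-1}E(z-Z_-)_+^2\ge z-2EZ_-=z-\sqrt{2/\pi}.$$

**(b)** Under the null, $\xi$ has independent symmetric increments and $\xi(1)$ is standard normal. Lévy's inequality gives level at most $\alpha$.

Clearly $r\ge z$. For fixed $\varepsilon>0$, Chernoff's bound gives

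$$P\big(\chi^2_{k+1}>(z+\varepsilon)^2\big)\le\exp\{-z^2/2-\varepsilon z+O(\sqrt z\log z)\}=o(\alpha).$$

Thus $r=z+o(1)$. In particular, $r\eta\to\infty$ and $r\Delta\to0$.

Fix a drift $\mu$. Let $m(t)=E_\mu\xi(t)$, and now write $I(t)=\|m(t)\|^2$ and $I_j=I(t_j)$. Split (1) at $t_0$ into an early and a late loss. Since $\|\xi(t)_+\|\le r$ for $t\le\tau$,

$$\text{early}=E_\mu S_{\tau\wedge t_0}\le\sqrt{1-\eta}\,\min(r,\sqrt{I_0}),\qquad \text{late}=E_\mu[S_\tau-S_{\tau\wedge t_0}]\le r\sqrt\eta. \tag{9}$$

Put $\lambda=1-2\sqrt\eta$. If $\sqrt{I_0}\le\lambda r$, the total loss is at most $r-r\sqrt\eta\le r-1$ for small $\alpha$. This is below both targets, so assume $\sqrt{I_0}>\lambda r$.

*Step 1: the probability of no alarm.* Let $t_0<t<1$. The vector $m(t)$ is nonnegative, so $\tau>t$ implies $\langle m(t),\xi(t)\rangle/\|m(t)\|<r$. This projection is normal, with mean $\sqrt{I(t)}$ and variance in $[I_0/I(t),1]$. When $I(t)\le r^2$, its standard deviation is at least $\lambda$.

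Fix $\ell>0$, take $\alpha$ small enough that $r>\ell$, and define

$$\zeta=Z_+-\lambda\min(Z_-,\ell),\qquad J=(r+\zeta)^2,\qquad I_*=(r-\ell)^2 .$$

From here on, let $G(x)=P(J>x)$. Considering $I(t)\le r^2$ and $I(t)>r^2$ separately gives

$$P_\mu(\tau>t)\le G(I(t)),\qquad t_0<t<1. \tag{10}$$

Note that $J\ge I_*$ and $E(J-I_*)=O(r)$. All error terms below are uniform in $\mu$ for fixed $\ell$.

*Step 2: the late loss.* On window $j\ge1$, we have $\mu\,dt=\sqrt\Delta\,dm_j(t)$ and $I(t)=I_{j-1}+m_j(t)^2$. By (10), the late loss is at most $\sqrt\Delta\sum_{j\ge1}e_j$, where

$$e_j=\int_0^{\sqrt{I_j-I_{j-1}}}G(I_{j-1}+x^2)\,dx=E\sqrt{(\min(J,I_j)-I_{j-1})_+}\,.$$

Put $a_j=(\int_{I_{j-1}}^{I_j}G^2)^{1/2}$. Since $G$ is nonincreasing and equals 1 below $I_*$, there are three cases.

- If $I_j\le I_*$, then $e_j=a_j$.
- If $I_{j-1}<I_*<I_j$, which happens at most once, then $e_j\le\sqrt{I_*-I_{j-1}}+E\sqrt{J-I_*}$. The first term is at most $a_j$.
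- If $I_{j-1}\ge I_*$, then $e_j\le\sqrt{I_j-I_{j-1}}\,G(I_j)+E[\sqrt{J-I_*};\ I_{j-1}<J\le I_j]$. Again the first term is at most $a_j$.

The remainders sum to at most $2E\sqrt{J-I_*}=O(\sqrt r)$. The Cauchy–Schwarz inequality and $r\Delta\to0$ give

$$\text{late}\le\Big(\eta\int_{I_0}^\infty G^2\Big)^{1/2}+o(1). \tag{11}$$

*Step 3: arbitrary drift.* If $I_0>I_*$, then (9) and (11) bound the total loss by $r-r\eta/2+O(\sqrt{r\eta})$. This is again below $r-1$ for small $\alpha$.

Otherwise $I_0=\int_0^{I_0}G^2$. Applying Cauchy–Schwarz to the sum of the early bound in (9) and (11) gives

$$E_\mu S_\tau\le\Big(\int_0^\infty G^2\Big)^{1/2}+o(1)=r+E\min(\zeta,\zeta')+o(1),$$

where $\zeta'$ is an independent copy of $\zeta$. As $\alpha\to0$ and then $\ell\to\infty$, the last expectation tends to $-1/\sqrt\pi$.

*Step 4: constant drift.* Here $I_j=\mu^2t_j$. Only the case $\lambda^2r^2<I_0\le I_*$ remains, and in it $\mu/r\to1$. We have $G(\mu^2t)=1$ for $t<t_0$, and $I(t)\ge\mu^2(t-\Delta)$ for $t>t_0$. By (10),

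$$E_\mu S_\tau\le\mu\Delta+\mu\int_0^1G(\mu^2t)\,dt=o(1)+E\min(\mu,J/\mu).$$

With $y=r+\zeta$,

$$\min(\mu,y^2/\mu)=y-|y-\mu|\min(1,y/\mu).$$

Now $y/\mu\ge(r-\ell)/\mu=1-o(1)$. Also $E|y-\mu|\ge E|\zeta|$, because zero is a median of $\zeta$. The loss is therefore at most $r+E\zeta-E|\zeta|+o(1)$. As $\alpha\to0$ and then $\ell\to\infty$, the difference $E\zeta-E|\zeta|$ tends to $-\sqrt{2/\pi}$. ∎
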